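# Competing with a Clairvoyant Sampler on Every Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown discrete memoryless channel (DMC) is probed adaptively until an input distribution and a rate within $\epsilon$ of capacity can be assured. Our benchmark is a clairvoyant strategy, which must be correct on all channels but may be tailored to the true one. We give a single algorithm that, on every DMC and for every $\epsilon\le10^{-3}$, uses at most $|\mathcal Y|^{3/2}$ times the clairvoyant number of probes. The comparison holds up to polylogarithmic factors in both cost and accuracy, and up to an additive term that is $O(|\mathcal X|)$ unless some inputs are nearly noiseless. The ratio depends only logarithmically on the number of inputs $|\mathcal X|$. We prove that no algorithm can lower the exponent $3/2$ or drop the additive term. At exactly equal accuracy we obtain the ratio $|\mathcal Y|^{5/2}$. For a bounded output alphabet, an explicit optimization then gives the sample complexity of each individual channel, up to logarithmic factors and the same additive term.**

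## I. Introduction

A sender, Alice, and a receiver, Bob, share a DMC whose transition probabilities they do not know. Alice applies input values one at a time, and each choice may depend on the outputs Bob has recorded so far. They wish to stop as early as possible with a code design whose rate is close to capacity. Some channels allow this much sooner than others. This paper asks whether one sampling strategy can be nearly the fastest on every channel.

Let $k=|\mathcal X|\ge2$ and $m=|\mathcal Y|\ge2$ be the alphabet sizes. The channel law $W$ has one output probability mass function (*pmf*) $w_x$, called a row, for each input $x$. An input *pmf* $u$ gives the output *pmf* $uW$ and the mutual information $I(u,W)$, in nats. The capacity is $C=C(W)$.

A possibly randomized strategy is **$(\epsilon,\delta)$-valid** if, on every channel, with probability at least $1-\delta$ it stops and returns $(u,R)$ with

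$$C(W)-\epsilon\le R\le I(u,W).\tag{1}$$

Constant composition codes with a universal decoder then achieve every rate below $R$ [4]. With $N$ the number of probes, the **clairvoyant sample complexity** is

$$N^*(W,\epsilon)\triangleq\inf\{\mathbb E_W N:\ \text{the strategy is }(\epsilon,1/10)\text{-valid}\}.$$

The infimum is taken separately for each $W$. A clairvoyant strategy may therefore know the channel and only needs to verify it. We also define

$$t_x\triangleq1-\max_y w_x(y),\qquad T_0(W,\epsilon)\triangleq\sum_x\frac1{\max(t_x,\epsilon)}.$$

If no transition probability exceeds $1-t$, then $T_0\le k/t$.

Tope and Morris [1] posed the adaptive sampling problem, building on their probably approximately correct (PAC) bounds [2], [3]. Their algorithm discards inputs that lie well inside the capacity contour and samples the others equally. They report savings of up to about $k/m$, and they compare their convergence rate with that of an off-line algorithm that knows the batch size in advance. Egger et al. [5] estimate capacity with about $km/\epsilon^2$ equally allocated probes. Liu et al. [6] learn a decoding metric and a rate for a fixed input *pmf*, and leave interactive learning of the input *pmf* as an open problem. None of these works compares its cost with that of the best adaptive strategy for the channel at hand.

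Such comparisons are well developed for best-arm identification [7]–[9], and instance-dependent bounds are known for matrix games [10]. For general identification problems with $k$ Gaussian arms and a unique answer, Chen et al. [11] obtain a ratio of about $k^3$ and show that a ratio of order $k$ can be unavoidable. For channel capacity, we show that the ratio is governed by the output alphabet instead.

This paper: (1) gives one valid algorithm that, on every DMC, uses

$$N\le\tilde O\big(m^{3/2}N^*(W,\epsilon/\mathrm{polylog})+T_0(W,\epsilon)\big)\quad\text{and}\quad N\le\tilde O\big(m^{5/2}N^*(W,\epsilon)+m\,T_0(W,\epsilon)\big)$$

probes, and (2) proves that in the first bound neither the exponent $3/2$ nor the term $T_0$ can be improved. Here $\tilde O$ and polylog stand for fixed powers of $\ln(km/(\epsilon\delta))$. The bounds are non-asymptotic. They allow zero transition probabilities, ties between inputs, and multiple capacity-achieving input *pmf*s.

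The main step converts an arbitrary adaptive strategy into a geometric certificate. We show that if no cheap certificate exists, then about $m$ rows can be replaced by Dirichlet random rows that raise the capacity without being noticed. Each such row is harder to detect than a fixed perturbation by a factor $\sqrt m$. This square-root effect is familiar from uniformity testing [12] and sample amplification [13]. Our algorithm doubles the samples of violated constraints, in the spirit of Clarkson's reweighting method [14].

Section II defines the certificates and collects the PAC bounds. Section III bounds the cost of a certificate by the clairvoyant sample complexity. Section IV gives the algorithm. Section V proves the main results, and Section VI concludes.

## II. Probabilistic Capacity Certificates

Throughout, $0<\epsilon\le10^{-3}$, $0<\delta\le1/10$, and

$$\ell\triangleq\lceil c_0\ln(km/(\epsilon\delta))\rceil,\qquad\xi\triangleq e^{-\ell}.$$

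The absolute constant $c_0$ is large enough that $\ell$ exceeds the absolute constants below, and that each of $k$, $m$, $1/\epsilon$, $1/\delta$ and $\ell^{200}$ is at most $e^{\ell/100}$. The letter $c$ denotes positive absolute constants. We do not optimize powers of $\ell$.

Fix a capacity-achieving input $u^*$ and let $v^*=u^*W$. We use the standard facts [4] that $D(w_x\|v^*)\le C$, with equality when $u^*_x>0$, and that

$$I(u,W)=\sum_xu_xD(w_x\|v)-D(uW\|v).\tag{2}$$

Let $\mathcal V$ be the set of output *pmf*s with all entries at least $\xi$. For a *pmf* $r$, put $r^+=(1-m\xi)r+\xi\mathbf 1\in\mathcal V$. Then $D(w\|r^+)\le D(w\|r)+2m\xi$. We write $\bar v=(v^*)^+$.

Let $h^2(w,z)=\sum_y(\sqrt{w_y}-\sqrt{z_y})^2$, which is jointly convex and at most $D(w\|z)$. Let $\|g\|_w^2=\sum_yw_yg_y^2$. For $v\in\mathcal V$, define

$$f_{w,v}(y)\triangleq\ln\frac{\max(w_y,\xi)}{v_y}\in[-\ell,\ell],\qquad\rho(z,w)\triangleq\sum_yz_y\ln\frac{z_y}{\max(w_y,\xi)},$$

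so that

$$D(z\|v)=\langle z,f_{w,v}\rangle+\rho(z,w).\tag{3}$$

Let $\sigma(w,v)$ be the standard deviation of $f_{w,v}$ under $w$. For real $n>0$, let

$$\beta(w,n)\triangleq\sum_yw_y\ln\Big(1+\frac1{nw_y}\Big),\qquad b(w,n)\triangleq\sum_y\min(w_y,1/n).$$

Both are nonincreasing in $n$, while $n\beta$ and $nb$ are nondecreasing. The quantities $\sigma/\sqrt n$ and $\beta$ measure the fluctuation and the bias of an empirical divergence.

A **certificate at level $\gamma$** consists of $v\in\mathcal V$ and real numbers $n_x\ge1$ such that

$$D(w_x\|v)+\frac{\sigma(w_x,v)}{\sqrt{n_x}}+\beta(w_x,n_x)\le C+\gamma\qquad\forall x\in\mathcal X.\tag{4}$$

Let $T(W,\gamma)$ be the minimum of $\sum_xn_x$ over these certificates. The center $v$ is free to move away from $v^*$, which can lower the cost substantially (Section V). Taking $v=\bar v$ and using $\beta\le m/n$ gives, for $\epsilon/\ell^{13}\le\gamma\le1$,

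$$k\le T(W,\gamma)\le16km\ell^2/\gamma^2\le e^{\ell/10}.\tag{5}$$

**Lemma II.1** *Elementary Bounds. For pmfs $w,z$, for $v,v'\in\mathcal V$, and for $n\ge1$:*

- (a) $D(w\|v)\le2\ell h^2(w,v)$.
- (b) $-m\xi\le\rho(z,w)\le3\ell(h^2(z,w)+m\xi)$ *and* $\rho(w,w)\le0$.
- (c) $|\sigma(w,v)-\sigma(z,v)|\le3\ell h(w,z)$.
- (d) $|\sigma(w,v)-\sigma(w,v')|\le\|\ln(v/v')\|_w\le2\ell(h(w,v)+h(w,v'))$.
- (e) $1/n\le b(w,n)\le2\beta(w,n)\le\ell b(w,n)/20$ *and* $\beta(w,2n)\le(1-7/\ell)\beta(w,n)$.

*Proof.* Parts (a) and (b) follow from the standard inequality

$$0\le s\ln s-s+1\le(2+\max(\ln s,0))(\sqrt s-1)^2,\tag{6}$$

applied with $s=w_y/v_y$ and with $s=z_y/\max(w_y,\xi)$.

For (c), $\sigma(w,v)$ is the minimum over $|a|\le\ell$ of the Euclidean norm of $\sqrt w\,(f_{w,v}-a)$. Each coordinate of this vector is a $(2\ell+2)$-Lipschitz function of $\sqrt{w_y}$.

The first inequality in (d) is the triangle inequality. For the second, when $v_y\le v'_y$ we have
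$$\sqrt{w_y}\ln(v'_y/v_y)\le\ell|\sqrt{w_y}-\sqrt{v_y}|+2\big(\sqrt{v'_y}-\sqrt{v_y}\big).$$
The other case is symmetric, and we take Euclidean norms.

In (e), $b\ge1/n$ follows from subadditivity, and $b\le2\beta$ holds term by term. Each symbol with $w_y\ge1/n$ contributes at most $1/n$ to $\beta$. The remaining symbols have total mass $a\le b$, so by Jensen's inequality they contribute at most $a\ln(1+m/(na))\le b\ln(1+m)$. Thus $\beta\le\ell b/40$. Finally,
$$-n\,\partial_n\beta=\sum_y\frac{w_y}{1+nw_y}\ge\frac b2\ge\frac{20\beta}\ell,$$
so $\beta(w,2n)\le2^{-20/\ell}\beta(w,n)$. □

**Lemma II.2** *PAC Bounds for One Row. Fix $w$ and $v\in\mathcal V$. Let $\hat w$ be the empirical pmf of $n\le e^{\ell/2}$ samples from $w$. Write $\sigma=\sigma(w,v)$, $b=b(w,n)$ and $\hat b=b(\hat w,n)$. With probability at least $1-(2m+5)e^{-\ell}$,*

$$|\langle\hat w-w,f_{w,v}\rangle|\le\ell\sigma/\sqrt n+2\ell^2/n,\tag{7}$$

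$$D(\hat w\|v)\le D(w\|v)+\ell\sigma/\sqrt n+\ell^4/n+\beta(w,n/\ell^2),\tag{8}$$

$$h^2(\hat w,w)\le\ell^2b,\qquad\ell^{-2}b\le\hat b\le\ell^2b.\tag{9}$$

Note that $n\hat b$ is the number of distinct outputs observed.

*Proof.* Eq. 7 is Bernstein's inequality. Let $\mathcal L=\{y:w_y\le\ell/n\}$. Chernoff's bound and $D\ge h^2$ give
$$|\sqrt{\hat w(E)}-\sqrt{w(E)}|\le\sqrt{\ell/n}$$
for all singletons $E$ and for $E=\mathcal L$, except with probability $2(m+1)e^{-\ell}$.

Each $y\notin\mathcal L$ is then observed. It contributes $1/n$ to both $b$ and $\hat b$, and at most $\ell/n$ to $h^2$. On $\mathcal L$ we have $\hat w_y\le4\ell/n$, so $w(\mathcal L)\le\ell b$ and $\hat w(\mathcal L)\le4\ell\hat b$. Each of these two masses is at most twice the other plus $2\ell/n$. This proves Eq. 9.

For Eq. 8, write $\rho(\hat w,w)$ as the sum of the terms $\hat w_y\ln(\hat w_y/\max(w_y,\xi))-\hat w_y+w_y$. For $y\notin\mathcal L$ we have $\hat w_y\le4w_y$, so Eq. 6 bounds the term by
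$$4\ell/n\le w_y\ln(1+\ell^2/(nw_y)).$$
For $y\in\mathcal L$ the term is at most $\hat w_yg_y+w_y$, where $g_y=\ln\frac{4\ell}{n\max(w_y,\xi)}\in[0,2\ell]$. Set $g=0$ off $\mathcal L$. Except with probability $e^{-\ell}$, Bernstein's inequality gives
$$\langle\hat w-w,g\rangle\le\sqrt{8\ell^3w(\mathcal L)/n}+2\ell^2/n\le w(\mathcal L)+3\ell^3/n.$$
Since $g_y+2\le\ln(\ell^2/(nw_y))$ on $\mathcal L$, we obtain $\rho(\hat w,w)\le\beta(w,n/\ell^2)+3\ell^3/n$. Now use Eq. 3, Eq. 7 and $\langle w,f_{w,v}\rangle\le D(w\|v)+m\xi$. □

**Lemma II.3** *Change of Accuracy. For $0<\eta\le1/2$,*
$$T(W,\eta\gamma+2m\xi)\le m\ell^3\eta^{-2}\,T(W,\gamma).$$

*Proof.* Let $(v,(n_x))$ be a certificate at level $\gamma$. Set $v'=(1-\eta)\bar v+\eta v$ and $n'_x=m\ell^3\eta^{-2}n_x$. Strong concavity of the logarithm and the inequality $s\le(1+s)(1-e^{-s})$ give, coordinatewise,

$$J\triangleq\ln v'-(1-\eta)\ln\bar v-\eta\ln v\ge\frac\eta4\,\frac{(v-\bar v)^2}{\max(v,\bar v)^2}\ge\frac\eta{8\ell^2}\ln^2\frac v{v'}.$$

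With $J_x=\langle w_x,J\rangle$, we have
$$D(w_x\|v')\le(1-\eta)(C+2m\xi)+\eta D(w_x\|v)-J_x.$$
Lemma II.1(d) gives $\sigma(w_x,v')\le\sigma(w_x,v)+\sqrt{8\ell^2J_x/\eta}$. Hence

$$\frac{\sigma(w_x,v')}{\sqrt{n'_x}}+\beta(w_x,n'_x)\le\frac{\eta\,\sigma(w_x,v)}{\sqrt{n_x}}+J_x+\frac{2\ell^2}{\eta n'_x}+\frac m{n'_x}.$$

The last two terms total at most $\eta/(2n_x)\le\eta\beta(w_x,n_x)$. Adding the bounds shows that $(v',(n'_x))$ is a certificate at level $\eta\gamma+2m\xi$. □

## III. Bounding the Clairvoyant Sample Complexity

**Theorem III.1** *Every Valid Strategy Yields a Certificate. For every $W$ and $\epsilon/\ell^{13}\le\gamma\le\epsilon$,*

$$T(W,4\gamma)\le\ell^{35}\big(m^{3/2}N^*(W,\gamma)+T_0(W,\gamma)\big).$$

Fix such a $\gamma$. We first describe how to perturb one row. Given $w$, $v\in\mathcal V$ and a real $n\ge1$, write $f=f_{w,v}$ and $\sigma=\sigma(w,v)$. Define

$$\theta=\frac1{\sigma\sqrt n+2\ell^2},\qquad\bar w_y=w_y\big(1+\theta(f(y)-\langle w,f\rangle)\big),\qquad g=\theta\sigma^2+\beta(w,8n).\tag{10}$$

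Then $\bar w$ is a *pmf*, and

$$|\bar w_y-w_y|\le\frac{w_y}\ell,\quad\sum_y\frac{(\bar w_y-w_y)^2}{w_y}\le\frac1n,\quad\frac\sigma{\sqrt n}\le\theta\sigma^2+\frac{2\ell^2}n,\quad\frac1n\le16\beta(w,8n).\tag{11}$$

The perturbed row is $z\sim\mathrm{Dir}(n\bar w)$ on the support of $w$. Its mean is $\bar w$. The next lemma shows that it gains nearly $g$ in divergence.

**Lemma III.2** *Gain of a Dirichlet Row. Let $t=1-\max_yw_y$, and suppose $n\ge3/\max(t,\gamma)$. Then*

$$\mathbb E\,D(z\|v)\ge D(w\|v)+(1-4/\ell)g-\gamma,$$

*and the standard deviation of $D(z\|v)$ is at most $c\ell^2(g+\gamma)$.*

*Proof.* We have $\mathbb E\,D(z\|v)=D(\bar w\|v)+\mathbb E\,D(z\|\bar w)$. By Eq. 3 and Lemma II.1(b),
$$D(\bar w\|v)\ge D(w\|v)+\theta\sigma^2-m\xi.$$

With $\psi$ the digamma function, $\mathbb E[z_y\ln z_y]=\bar w_y(\psi(n\bar w_y+1)-\psi(n+1))$. Put $\tau=1/(2n)$. The bounds $\ln(s+\frac12)\le\psi(s+1)\le\ln s+\frac1{2s}$ give
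$$\mathbb E\,D(z\|\bar w)\ge\beta(\bar w,2n)-\tau.$$
The function $s\ln(1+\tau/s)$ is increasing and concave and vanishes at zero. Therefore
$$\beta(\bar w,2n)\ge(1-1/\ell)\beta(w,2n)\ge\beta(w,2n)-(4/\ell)\beta(w,8n).$$

For the mean, it remains to show that $\beta(w,2n)-\beta(w,8n)\ge\tau-\gamma/2$. This is immediate if $\gamma\ge t$. Otherwise $\tau\le t/6$. The outputs can be split into two sets, each of $w$-mass at least $t/3\ge2\tau$: isolate the largest entry if it is at least $1/3$, and fill one set greedily if not. Subadditivity of $a\mapsto a/(a+s)$ then gives

$$\beta(w,2n)-\beta(w,8n)=\int_{\tau/4}^\tau\sum_y\frac{w_y}{w_y+s}\,ds\ge\frac{3\tau}4\cdot\frac43=\tau.$$

For the standard deviation, we bound the two terms of Eq. 3. The linear term has variance $\mathrm{Var}_{\bar w}(f)/(n+1)\le2\sigma^2/n$, and $\sigma/\sqrt n\le c\ell^2g$ by Eq. 11.

For the other term, Lemma II.1(b) and $h^2(z,w)\le2h^2(z,\bar w)+2/n$ reduce the task to showing that $h^2(z,\bar w)$ has $L^2$ norm at most $cg$. With $\mathcal L=\{y:\bar w_y<1/n\}$,
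$$h^2(z,\bar w)\le z(\mathcal L)+\bar w(\mathcal L)+\sum_{y\notin\mathcal L}(z_y-\bar w_y)^2/\bar w_y.$$
A Beta variable with mean $\mu$ and parameter sum $n$ has variance at most $\mu/n$ and fourth central moment at most $3\mu^2/n^2+6\mu/n^3$. Thus $z(\mathcal L)$ has $L^2$ norm at most $\bar w(\mathcal L)+1/n$, and each summand has $L^2$ norm at most $3/n$. The total is at most $4b(\bar w,n)\le cg$. □

**Lemma III.3** *Dirichlet Rows Are Hard to Detect. Consider an adaptive test with a bounded number of probes, which on $W$ probes input $x$ an average of $a_x$ times. Form $Z$ by independently perturbing the rows in a set $S$ as above, with parameters $n_x$. Let $s=\sqrt m\sum_{x\in S}a_x/n_x$. Then*

$$\mathbb E\,\mathbb P_Z\{\text{accept}\}\ge\mathbb P_W\{\text{accept}\}-s-2\sqrt s.$$

*Proof.* Suppose $x\in S$ has been probed $j$ times, with output counts $\nu$. Under the random channel, its next output has the conditional law $\pi=(n_x\bar w_x+\nu)/(n_x+j)$. Put
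$$M_x=\sum_y(\nu_y-jw_x(y))^2/w_x(y),$$
where the sum is over the support of $w_x$. By Eq. 11,

$$D(w_x\|\pi)\le\sum_y\frac{(\pi_y-w_x(y))^2}{\pi_y}\le\frac{4(n_x+M_x)}{n_x^2}.$$

Interrupt the test as soon as $M_x>\sqrt m\,n_x$ for some $x\in S$. Under $W$, each probe of $x$ raises $M_x$ by at most $m$ in conditional expectation. By optional stopping and Markov's inequality, an interruption has probability at most $s$.

Before an interruption, each probe of $x\in S$ contributes at most $8\sqrt m/n_x$ to the divergence between the two transcript laws. The interrupted transcripts therefore have divergence at most $8s$. By Pinsker's inequality their total variation distance is at most $2\sqrt s$. Apply this to the event that the test accepts without interruption. □

**Lemma III.4** *Minimum Cost. Every channel has $N^*(W,\gamma)\ge c/\gamma$.*

*Proof.* It suffices to find $Z$ with $|C(Z)-C|>\gamma$ and $D(w_x\|z_x)=O(\gamma)$ for all $x$. The correct rates for $W$ and $Z$ are then disjoint, so the divergence between the transcripts exceeds a constant, and the chain rule gives the claim.

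If $C\ge2\gamma$, take $z_x=(1-a)w_x+av^*$ with $a=2\gamma/C$. Convexity gives $C(Z)\le C-2\gamma$ and $D(w_x\|z_x)\le2\gamma$.

Suppose $C<2\gamma$. Any two rows of a channel are within $h$-distance $2\sqrt C$, so $h(w_1,w_2)\le3\sqrt\gamma$. Mix $w_1$ with the point mass at its least likely output, using a weight of at most $1/2$, to obtain $z_1$ with $h(w_1,z_1)=7\sqrt\gamma<1/4$. Keep the other rows. Eq. 6 gives $D(w_1\|z_1)=O(\gamma)$. Also $h(z_1,w_2)\ge4\sqrt\gamma$, so $C(Z)\ge4\gamma$. □

*Proof of Theorem III.1.*

*Step 1: a test.* Write $N^*=N^*(W,\gamma)$. Take a $(\gamma,1/10)$-valid strategy with $\mathbb E_WN\le2N^*$. Accept if it stops within $20N^*$ probes and returns $R\le C(W)$. This accepts $W$ with probability at least $0.8$. It accepts any $Z$ with $C(Z)>C+\gamma$ with probability at most $0.1$. A majority of $\ell$ repetitions has both error probabilities at most $e^{-\ell/6}$. Its mean probe counts on $W$ satisfy $\sum_xa_x\le20\ell N^*$.

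*Step 2: a fixed point.* For an input *pmf* $u$, set

$$n_x=\ell^{25}m^{3/2}a_x+\frac3{\max(t_x,\gamma)}+\frac{\ell^9m\,u_x}\gamma.\tag{12}$$

For $v\in\mathcal V$, let $\bar w_x$ and $g_x$ be given by Eq. 10 for $(w_x,v,n_x)$. Put
$$\Phi_x=D(w_x\|v)+(1-6/\ell)g_x,\qquad r=\sum_xu_x\bar w_x.$$
These quantities are continuous in $(u,v)$. Map $(u,v)$ to the set of pairs $(u',r^+)$ with $u'$ supported on the maximizers of $\Phi_x$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives $(u,v)$ such that $v=r^+$ and $\Phi_x=\Lambda\triangleq\max_{x'}\Phi_{x'}$ on the support of $u$. We will show that $\Lambda\le C+4\gamma$.

*Step 3: a sparse input.* For $x$ in the support of $u$, let $\lambda_x=\sum_{y:r_y>0}\bar w_x(y)/r_y$. Consider the vectors $p$ on that support with

$$\sum_xp_x\bar w_x=r,\qquad0\le p_x\le\max(u_x,\ \ell^{-9}/\lambda_x).$$

This polytope contains $u$. Let $p$ be a vertex and $S$ its support. Then $p$ is a *pmf*, and at most $m$ of its coordinates lie strictly between their bounds. Since $\sum_xp_x\lambda_x\le m$, at most $\ell^9m$ coordinates attain their upper bound. Hence $|S|\le2\ell^9m$.

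Perturb the rows in $S$ to obtain $Z$. Lemma III.3 applies with $s\le2\ell^{-16}$. Thus the test rejects the random channel with probability at most $4\ell^{-8}$.

*Step 4: the capacity of $Z$.* Put $\Theta=\gamma+\sum_xp_xg_x$ and $\Xi=\sum_xp_xD(z_x\|v)$. By Eq. 2 and $v=r^+$,
$$C(Z)\ge I(p,Z)\ge\Xi-D(pZ\|r)-\gamma.$$
By Lemma III.2, $\mathbb E\,\Xi\ge\Lambda+2\Theta/\ell-2\gamma$, and $\Xi$ has standard deviation at most $c\ell^2\Theta$. Cantelli's inequality gives
$$\mathbb P\{\Xi\ge\mathbb E\,\Xi-\Theta/\ell\}\ge(1+c^2\ell^6)^{-1}\ge3\ell^{-7}.$$

Next, bound divergence by chi-square and use the independence of the rows:

$$\mathbb E\,D(pZ\|r)\le\sum_x\frac{p_x^2\lambda_x}{n_x}\le\frac{16\Theta}{\ell^9}.$$

For the last inequality, the terms with $p_x\le u_x$ have $p_x/n_x\le\gamma/(\ell^9m)$, so they total at most $\gamma/\ell^9$. The other terms have $p_x\lambda_x\le\ell^{-9}$ and $1/n_x\le16g_x$. By Markov's inequality, $D(pZ\|r)>\Theta/\ell$ has probability at most $\ell^{-7}$.

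Therefore $C(Z)\ge\Lambda-3\gamma$ with probability at least $2\ell^{-7}$. If $\Lambda>C+4\gamma$, the test would reject with probability at least $\ell^{-7}$, contrary to Step 3.

*Step 5: the certificate.* Set $n'_x=\ell^8n_x$. Eq. 11 and Lemma II.1(e) give
$$\sigma(w_x,v)/\sqrt{n'_x}+\beta(w_x,n'_x)\le(1-6/\ell)g_x.$$
Since $\Phi_x\le C+4\gamma$ for every $x$, the pair $(v,(n'_x))$ is a certificate at level $4\gamma$. Sum Eq. 12 over $x$, and use Lemma III.4 to absorb the last term. □

## IV. Competitive Channel Sampling

We now attain the certificate cost without knowing the channel. In this section, $n_x$ is the current number of probes of $x$, and $\hat W$ is the empirical channel with rows $\hat w_x$. With $\hat b_x=b(\hat w_x,n_x)$, define the observable margin

$$\hat e_x(v)\triangleq\ell^{-4}\hat b_x+\ell^2\frac{\sigma(\hat w_x,v)}{\sqrt{n_x}}+\frac{\ell^{60}}{n_x}.\tag{13}$$

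Each round finds a smallest divergence ball that contains the empirical rows with their margins. The constraints of a set $A$ of inputs may be relaxed, and the price is that their samples are then doubled. No input is ever discarded.

**Algorithm 1** Competitive channel sampling

1. **Input:** $k,m,\epsilon,\delta$. Probe each input once.
2. **For** $B=1,2,4,\ldots$ with $B\le e^{\ell/5}$, run the following epoch.
   - **For** rounds $j=1,\ldots,\ell^{17}$:
     - Choose $v\in\mathcal V$ and $A\subseteq\mathcal X$ with $\sum_{x\in A}n_x\le B$ to minimize
     $$U_j=\max_x\big\{D(\hat w_x\|v)+(1-\ell^{10}\mathbb 1_{\{x\in A\}})\,\hat e_x(v)\big\}.$$
     - Choose an input *pmf* $u^{(j)}$ to maximize
     $$L_j(u)=I(u,\hat W)-D(u\hat W\|v)-\ell^{10}\sum_xu_x\hat e_x(v).$$
     - Double the number of probes of each $x\in A$.
   - Set $U=\max_jU_j$ and $L=\max_jL_j(u^{(j)})$. Let $\hat u$ be the *pmf* that attains $L$.
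   - **If** $9\ell(U-L)\le\epsilon$, **output** $(\hat u,\,U-\epsilon)$ and stop.
3. If no epoch has stopped, output an arbitrary pair.

**Theorem IV.1** *Cost of Algorithm 1. Algorithm 1 is $(\epsilon,\delta)$-valid. On every channel it uses at most $\ell^{80}\,T(W,\epsilon/\ell^{12})$ probes, both with probability at least $1-\delta$ and in expectation.*

*Proof.* Let $\gamma=\epsilon/\ell^{12}$, and let $(v^\circ,(n^\circ_x))$ be a cheapest certificate at level $\gamma$. The algorithm never uses more than $e^{\ell/4}$ probes.

Draw the output sequence of each input in advance. Assume that the conclusions of Lemma II.2 hold for every $x$, every power of two $n\le e^{\ell/4}$, and both centers $\bar v$ and $v^\circ$. This fails with probability at most $e^{-\ell/2}\le\delta$, and failure adds at most one to the expected cost. The rest of the proof is deterministic.

*Step 1: fixing the center in the margins.* Define $e_x$ by Eq. 13 with $\sigma(w_x,\bar v)$ in place of $\sigma(\hat w_x,v)$. Write $h_x=h(\hat w_x,w_x)$. Eq. 9 and Lemma II.1(e) give

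$$h_x^2\le\ell^8e_x,\qquad\beta(w_x,n_x/\ell^2)\le\ell^9e_x,\qquad m\xi\le\ell^{-60}e_x.\tag{14}$$

The same bounds hold with any $\hat e_x(v)$ in place of $e_x$.

For an input *pmf* $u$, put $\mathcal E=\sum_xu_xe_x$ and $\hat r=u\hat W$. Note that $\sum_xu_x/n_x\le\ell^{-60}\mathcal E$. By Cauchy–Schwarz and Lemma II.1(c),(d),

$$\begin{aligned}\ell^{10}\sum_xu_x|\hat e_x(v)-e_x|&\le\ell^{-18}\sqrt{\mathcal E}\,\big(2\ell h(\hat r,v)+2\ell h(\hat r,\bar v)+3\ell^5\sqrt{\mathcal E}\big)\\&\le\ell^{-12}\big(\mathcal E+D(\hat r\|v)+h^2(\hat r,\bar v)\big).\end{aligned}\tag{15}$$

This holds for all $u$ and $v$ at once, so no union bound over centers is needed.

*Step 2: a large value of $L_j$ implies a good input.* Let $\Delta=\sum_xu_x(C+2m\xi-D(w_x\|\bar v))\ge0$. Eqs. 2, 8 and 14 give
$$I(u,\hat W)\le C-\Delta+2\ell^9\mathcal E-h^2(\hat r,\bar v).$$
Together with Eq. 15, this yields
$$C-L_j(u)\ge\Delta+\tfrac12h^2(\hat r,\bar v)+\ell^9\mathcal E.$$
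On the other hand, Eq. 2, Lemma II.1(a) and $h^2(uW,\hat r)\le\ell^8\mathcal E$ give
$$C-I(u,W)\le\Delta+D(uW\|\bar v)\le\Delta+4\ell^9\mathcal E+4\ell h^2(\hat r,\bar v).$$
Thus, in every round and for every $u$,

$$0\le C-I(u,W)\le8\ell\,(C-L_j(u)).\tag{16}$$

*Step 3: evaluating a round at $u^*$.* In this step and the next, take $u=u^*$. The log-sum inequality gives
$$\sum_xu^*_x\rho(\hat w_x,w_x)\ge\sum_y\hat r_y\ln\frac{\hat r_y}{v^*_y+\xi}\ge D(\hat r\|\bar v)-2m\xi.$$
By Eq. 7, $\langle\hat w_x,f_{w_x,\bar v}\rangle\ge D(w_x\|\bar v)-e_x/\ell$. Eqs. 2 and 3 now imply
$$I(u^*,\hat W)\ge C-2\mathcal E/\ell.$$

Put $F=\mathcal E+D(\hat r\|v)$ and $\mathcal E_A=\sum_{x\in A}u^*_xe_x$. Since $h^2(\hat r,\bar v)\le3\ell^8\mathcal E$, the bound in Eq. 15 is at most $F/\ell$. Averaging the terms of $U_j$ against $u^*$, and evaluating $L_j$ at $u^*$, we obtain

$$U_j\ge C+(1-3/\ell)F-\ell^{10}\mathcal E_A,\qquad L_j(u^*)\ge C-2\ell^{10}F.\tag{17}$$

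*Step 4: each epoch has a round with $\ell^{10}\mathcal E_A\le\mathcal E/4$.* Let $e_x(n)$ be the value of $e_x$ after $n$ probes of $x$. For powers of two $n\le n'\le e^{\ell/4}$, Eq. 9 gives $e_x(n')\le\ell^4e_x(n)$. Define
$$\Psi=\sum_xu^*_x\sum_ne_x(n),$$
where the inner sum is over powers of two with $n_x\le n\le e^{\ell/4}$. Then $\mathcal E\le\Psi\le\ell^5\mathcal E$, so $e^{-\ell/4}\le\Psi\le\ell^{66}$ at all times.

A round decreases $\Psi$ by exactly $\mathcal E_A$. If every round of an epoch had $\ell^{10}\mathcal E_A>\mathcal E/4$, the epoch would multiply $\Psi$ by at most
$$(1-\ell^{-15}/4)^{\ell^{17}}\le e^{-\ell^2/4},$$
which is impossible. In the round so obtained, Eq. 17 gives $U_j\ge C+F/2$. With Eq. 16, every epoch therefore ends with

$$L\le C\le U,\qquad C-L\le4\ell^{10}(U-C).\tag{18}$$

If the algorithm stops, Eqs. 16 and 18 give
$$I(\hat u,W)\ge U-9\ell(U-L)\ge U-\epsilon\ge C-\epsilon,$$
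so its output satisfies Eq. 1.

*Step 5: stopping.* Suppose $B\ge\ell^{62}T(W,\gamma)$. In every round the algorithm may choose $v^\circ$ and
$$A^\circ=\{x:n_x<\ell^{62}n^\circ_x\}.$$
Write $\sigma=\sigma(w_x,v^\circ)$ and $b=b(w_x,n_x)$. Lemma II.1(c) and Eq. 9 give

$$\ell^2\frac{|\sigma(\hat w_x,v^\circ)-\sigma|}{\sqrt{n_x}}\le\frac{3\ell^3h_x}{\sqrt{n_x}}\le\ell^{-2}b+\frac{3\ell^{10}}{n_x}.$$

For $x\in A^\circ$, this bound and Eqs. 8, 9 and 14 give
$$D(\hat w_x\|v^\circ)\le D(w_x\|v^\circ)+2\ell^9\hat e_x(v^\circ).$$
So the term for $x$ in the maximum defining $U_j$ is at most $D(w_x\|v^\circ)\le C+\gamma$.

For $x\notin A^\circ$, we obtain instead

$$\begin{aligned}D(\hat w_x\|v^\circ)+\hat e_x(v^\circ)-D(w_x\|v^\circ)&\le\frac{2\ell^2\sigma}{\sqrt{n_x}}+\beta(w_x,n_x/\ell^2)+\frac{2b}{\ell^2}+\frac{2\ell^{60}}{n_x}\\&\le\frac\sigma{\sqrt{n^\circ_x}}+\Big(1-\frac7\ell+\frac8{\ell^2}\Big)\beta(w_x,n^\circ_x),\end{aligned}$$

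using Lemma II.1(e). By Eq. 4, this term is also at most $C+\gamma$.

Thus $U\le C+\gamma$. Eq. 18 gives $9\ell(U-L)\le9\ell(4\ell^{10}+1)\gamma\le\epsilon$, and the algorithm stops. By Eq. 5, the first such $B$ lies within the range of the loop. The total number of probes is at most $k+4\ell^{79}T(W,\gamma)$. □

## V. Results

**Theorem V.1** *Competing with the Clairvoyant. Let $\epsilon\le10^{-3}$ and $\delta\le1/10$. Algorithm 1 is $(\epsilon,\delta)$-valid. On every DMC, with probability at least $1-\delta$ and also in expectation, its number of probes satisfies*

$$N\le\ell^{128}\big(m^{3/2}N^*(W,\epsilon/\ell^{13})+T_0(W,\epsilon)\big),\tag{19}$$

$$N\le\ell^{144}\big(m^{5/2}N^*(W,\epsilon)+m\,T_0(W,\epsilon)\big).\tag{20}$$

*For bounded $m$, the quantities $N^*(W,\epsilon)+T_0(W,\epsilon)$ and $T(W,\epsilon)+T_0(W,\epsilon)$ agree up to a fixed power of $\ell$.*

*Proof.* For Eq. 19, combine Theorem IV.1 with Theorem III.1 at $\gamma=\epsilon/\ell^{13}$, and use $T_0(W,\gamma)\le\ell^{13}T_0(W,\epsilon)$.

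Lemma II.3 with $\eta=\ell^{-13}$ gives
$$T(W,\epsilon/\ell^{12})\le m\ell^{29}T(W,4\epsilon).$$
Theorem III.1 at $\gamma=\epsilon$ then gives Eq. 20. It also bounds $T(W,\epsilon)\le T(W,\epsilon/\ell^{12})$ as required in the last claim. Conversely, Algorithm 1 is itself valid, so $N^*(W,\epsilon)\le m\ell^{109}T(W,\epsilon)$. □

To show that the exponent in Eq. 19 is optimal, we use two published results.

- **Entropy estimation** (Wu and Yang [15, Thm. 1], refining [16]). There is a constant $c_1>0$ such that, for large $d$, every estimator of the entropy of a *pmf* on $d$ symbols from at most $d/\ln d$ samples has worst-case mean squared error at least $c_1$.
- **Identity testing** (Daskalakis et al. [17, Thm. 1]). For a known *pmf* $w$ on $m$ symbols, $O(\sqrt m/\kappa)$ samples from $z$ distinguish $z=w$ from $h^2(z,w)\ge\kappa$ with error probability at most $1/3$.

**Theorem V.2** *The Exponent 3/2 Is Optimal. For infinitely many $m$, with $\epsilon=1/m$ and some $k\le m$, there is a family $\mathcal F$ of channels such that:*

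- *(a) Every $W\in\mathcal F$ has $T_0(W,\gamma)\le2k$ and $N^*(W,\gamma)=O\big(m^{3/2}(\epsilon/\gamma)^2\ln^7m\big)$ for all $\epsilon^2\le\gamma\le\epsilon$.*
- *(b) Every $(\epsilon,1/10)$-valid strategy has $\mathbb E_WN=\Omega(m^3/\ln^2m)$ for some $W\in\mathcal F$.*

*Hence no algorithm satisfies Eq. 19 with an exponent below $3/2$, whatever fixed powers of $\ell$ are used, even if $T_0$ is multiplied by the same power of $m$.*

*Proof.* Take $\delta=1/10$ in the definition of $\ell$. Let $\Delta=\min(1,\sqrt{c_1/2})$, let $d$ be large, and set
$$q=\lceil10^4d/\Delta\rceil,\qquad k=2q,\qquad m=2q+d,\qquad a=100\epsilon/\Delta.$$

The inputs form $q$ pairs. Each pair has two private outputs, and the other $d$ outputs are shared. Input $x$ produces each private output of its pair with probability $(1-a)/2$. With probability $a$, it draws a shared output from a *pmf* $r_x$. Let $\mathcal F$ contain all choices of the $r_x$. Since $t_x\ge1/2$, we have $T_0\le2k$. If $\bar u$ is the distribution that $u$ induces on pairs, then

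$$I(u,W)=(1-a)H(\bar u)+a\Big[H\Big(\sum_xu_xr_x\Big)-\sum_xu_xH(r_x)\Big].\tag{21}$$

*Part (a).* Fix $W\in\mathcal F$ and put $\kappa=\gamma^2/(\ell^3\epsilon)$. For an arbitrary channel $Z$, let $h_x=h(z_x,w_x)$. Call $Z$ *close* if $k^{-1}\sum_xh_x^2\le\kappa$. We first show that $(u^*,C(W)-\gamma/2)$ is a correct answer for every close $Z$.

Let $u$ have all entries at most $4/k$, and let $v=(uW)^+$. The function $f_{w_x,v}$ is constant on the two private outputs of $x$, so $\sigma(w_x,v)\le2\ell\sqrt a$. Cauchy–Schwarz gives
$$|\langle z_x-w_x,f_{w_x,v}\rangle|\le2\sigma(w_x,v)h_x+2\ell h_x^2.$$
For close $Z$ we have $\sum_xu_xh_x^2\le4\kappa$. Eqs. 2 and 3 and Lemma II.1(a),(b) then imply

$$|I(u,Z)-I(u,W)|\le c\ell(\sqrt{a\kappa}+\kappa+m\xi)\le\gamma/2.\tag{22}$$

Taking $u$ uniform shows that both capacities are at least $\ln q-o(1)$. Every capacity-achieving input has entries at most $e^{-C}$, because $C=D(w_x\|v^*)\le\ln(1/u^*_x)$ on its support. So Eq. 22 applies to the optimal inputs of both channels, and the proposed answer is correct for $Z$.

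We test for closeness by sampling inputs at several scales, and fall back on a general strategy if the test fails. This verify-first approach also appears in [11]. If $Z$ is not close, then for some $j\ge0$ with $2^{j-1}\kappa\le2$, at least a fraction $2^{-j}/\ell$ of the inputs have $h_x^2\ge2^{j-1}\kappa$.

For each $j$ in this range, choose $2^j\ell^2$ random inputs. Apply the identity test at threshold $2^{j-1}\kappa$ to each, repeated $O(\ell)$ times so that its error probability is at most $e^{-\ell}$. The total cost is $O(\ell^4\sqrt m/\kappa)$. Accept if all these tests pass. The probability of rejecting $W$, or of accepting a given channel that is not close, is at most $e^{-\ell/2}$.

On acceptance, return the proposed answer. Otherwise run Algorithm 1 with parameters $(\gamma,1/20)$, at expected cost $\tilde O(km/\gamma^2)$. This strategy is $(\gamma,1/10)$-valid. On $W$ the fallback contributes $O(1)$ to the expected cost, which proves (a).

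*Part (b).* Let $n=\lfloor d/\ln^2d\rfloor$. We claim that, for some $H_0$, every test between $\{H\le H_0\}$ and $\{H\ge H_0+\Delta\}$ from $n$ samples has worst-case error probabilities summing to more than $0.95$.

Suppose not. Repeat the test for each $H_0\in\Delta\mathbb Z\cap[0,\ln d]$ a total of $O(\ln\ln d)$ times, which reduces its error probability to $\ln^{-4}d$. Run all these tests on the same samples. They locate the entropy within $\Delta$, with mean squared error $\Delta^2+o(1)<c_1$, from fewer than $d/\ln d$ samples. This contradicts [15].

By the minimax theorem, there are priors $\mu_0$ on $\{H\le H_0\}$ and $\mu_1$ on $\{H\ge H_0+\Delta\}$ whose $n$-sample laws are within total variation $0.05$. Averaging over permutations makes both priors symmetric.

Independently in each pair, call a uniformly chosen input *good* and the other *bad*. Draw the good input's $r_x$ from $\mu_0$ and the bad input's from $\mu_1$. The average $\bar r$ of the good *pmf*s has expected chi-square divergence at most $d/q$ from uniform. Thus $H(\bar r)\ge\ln d-\Delta/100$ with probability at least $0.99$.

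On this event, suppose that $I(u,W)\ge C-\epsilon$. Use Eq. 21 to compare $u$ with the uniform *pmf* on the good inputs. First, $\ln q-H(\bar u)=O(a\ln d)$. By Pinsker's inequality, $\bar u$ is within $o(1/\ln d)$ of uniform in total variation. The same comparison now gives
$$\Delta\,u(\text{bad inputs})\le\epsilon/a+\Delta/100+o(1)\le0.03\Delta.$$
Guess that the input of larger $u$-mass in each pair is good. At most a fraction $0.07$ of the guesses are wrong. For a valid strategy, the expected fraction of wrong guesses is therefore at most $0.07+0.01+0.1=0.18$.

Let $Q_i$ count the shared outputs observed from pair $i$. When $Q_i\le n$, the run depends on that pair's parameters only through the first $n$ shared outputs of each of its two inputs. The two possible laws of these data are within total variation $0.1$. The guess for pair $i$ is thus wrong with probability at least $0.45-\mathbb P\{Q_i>n\}$. Averaging over $i$, and using Markov's inequality and Wald's identity, we get

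$$0.27\le\frac{\mathbb E\sum_iQ_i}{qn}=\frac{a\,\mathbb EN}{qn}.$$

Hence $\mathbb EN=\Omega(m^3/\ln^2m)$ under the prior, and so for some $W\in\mathcal F$. □

**Theorem V.3** *The Additive Term Is Necessary. For $m=2$, every $k\ge3$ and every $\epsilon\le10^{-3}$, there is a family of channels with $T_0(W,\epsilon)=\Theta(k/\epsilon)$ and $N^*(W,\gamma)=O(\gamma^{-1}\ln(1/\gamma))$ for all $\gamma\le\epsilon$. Every $(\epsilon,1/10)$-valid strategy needs $\Omega(k/\epsilon)$ expected probes on some member of the family.*

*Proof.* In the channel $W^0$, input 1 always produces 0. Every other input produces 0 with probability $4\epsilon$ and 1 otherwise. The Z-channel capacity formula gives $C(W^0)\le\ln(2-4\epsilon)\le\ln2-2\epsilon$. For $j\ge2$, obtain $W^j$ by making input $j$ always produce 1. The family consists of these $W^j$, each of capacity $\ln2$.

A strategy tailored to $W^j$ probes inputs 1 and $j$ a total of $O(\gamma^{-1}\ln(1/\gamma))$ times. If all outputs agree with $W^j$, it returns the uniform *pmf* on these two inputs and the rate $\ln2-\gamma$. Otherwise it runs a general $(\gamma,1/20)$-valid strategy. The first branch can be wrong only if one of the two crossover probabilities exceeds $c\gamma/\ln(1/\gamma)$. In that case it is taken with probability at most $1/20$.

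Now suppose a valid strategy has expected cost at most $N_0$ on every $W^j$. Consider the event that it stops within $10N_0$ probes with $R\ge\ln2-\epsilon$. This has probability at least $0.8$ on each $W^j$, and at most $0.1$ on $W^0$. On $W^0$, some $j\ge2$ receives at most $10N_0/(k-1)$ of these probes on average. Coupling the runs on $W^0$ and $W^j$ gives $0.7\le40\epsilon N_0/(k-1)$. □

Finally, an example shows why the center in Eq. 4 should be allowed to move. Take the rows $(3,3,1,1)/8$ and $(1,1,3,3)/8$, together with $k-2$ copies of $(3,1,3,1)/8$. Here $v^*$ is uniform, and every row satisfies $D(w_x\|v^*)=C$. The elimination rule of [1] is designed to retain all such rows, and its stopping rule then requires $\Omega(k/\epsilon^2)$ probes.

Instead take $v=(1+s,1-s,1+s,1-s)/4$ with $s=\sqrt\gamma$. The first two rows have divergence $C-\frac12\ln(1-\gamma)\le C+0.6\gamma$. The other rows have divergence at most $C-s/4$. Thus $T(W,\gamma)=O(\gamma^{-2}+k/\gamma)$, and Algorithm 1 uses $\tilde O(\epsilon^{-2}+k/\epsilon)$ probes. Up to logarithms, this saves a factor $\min(k,1/\epsilon)$ on a channel where no input can be eliminated.

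## VI. Conclusions and Future Work

One sampling algorithm competes with the best valid strategy for every DMC. Up to logarithmic factors in cost and accuracy, and a necessary additive term, the worst-case price of not knowing the channel is $|\mathcal Y|^{3/2}$. One factor $|\mathcal Y|$ comes from the number of rows needed to support capacity. The remaining $\sqrt{|\mathcal Y|}$ is the gap between learning a row and verifying it.

Three questions remain. At exactly equal accuracy, we have only shown that the best exponent lies between $3/2$ and $5/2$. The powers of $\ell$, which include $\ln(1/\delta)$, are large and would have to be reduced for practical use. We have also counted only probes, and we do not know whether the minimization in Algorithm 1 can be made efficient for large output alphabets.
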